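# Which policies are optimal in a nonsmooth, nonconvex growth model?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kamihigashi and Roy proved that optimal policies are monotone in a one-sector growth model whose technology may be nonconvex and discontinuous. We ask what else can be proved when the utility function $u$ and the discount factor $\delta$ are given but the technology is unknown. If $\sup_{c>0}[\sup u-u(c)]/u'_+(c)=\infty$, then every monotone correspondence with closed graph from a compact interval of positive stocks to itself is, on that interval, the optimal policy of some technology. This condition holds for all CRRA utilities and is also necessary. When it holds and $u(0)=-\infty$, we characterize the policies that reversible technologies generate on such invariant intervals, including those without closed graph. We also find where further restrictions begin. For CARA utility, we obtain the exact step size up to which every continuous monotone growth policy on a compact interval is optimal for some technology. For CRRA utility with coefficient $\gamma\ge1$ and policies on the whole half-line, the analogous critical growth rate is asymptotic, as $\delta\uparrow1$, to the discount rate divided by $\gamma^{\gamma/(\gamma-1)}$ (by $e$ if $\gamma=1$).

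*JEL classification:* C61; D90; O41

*Keywords:* Nonconvex technology; inverse optimal problem; monotone policy; unbounded growth; delay differential equation.

## 1 Introduction

Optimal capital paths in the one-sector growth model remain monotone when the technology is not convex. This was shown by Dechert and Nishimura [5] for an S-shaped production function and by Mitra and Ray [11] for continuous ones; see also Amir et al. [1]. Kamihigashi and Roy [8] extended it to discontinuous technologies, irreversible investment, and unbounded growth. They also proved that bounded optimal paths converge to steady states, and gave parallel sufficient conditions for extinction and for unbounded growth.

These results leave open whether optimality implies more. An observer who knows that utility is logarithmic and that the discount factor is 0.96 might hope to restrict the set of steady states, the speed of convergence, or the jumps of the policy. This paper examines how far that is possible without knowledge of the technology.

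The closest earlier work concerns the inverse optimal problem. Kurz [9] and Chang [3] recover preferences from a policy and a given technology. Ray [13] asks which paths of a given nonconvex technology are optimal for some utility function. Boldrin and Montrucchio [2] show that any $C^2$ map on a compact convex state space is the optimal policy of a concave reduced-form model with a small enough discount factor, and Mitra and Sorger [12] derive necessary conditions and sufficient conditions for rationalizability in concave models. Dawid et al. [4] construct models with nonconcave objectives, in primitive as well as reduced form, that have a prescribed $C^2$ policy. In these studies the objective is part of the construction. Here the utility function and the discount factor are both prescribed. We know of no earlier converse to the monotonicity theorem under this requirement.

We obtain three groups of results. The first concerns policies that map a compact interval of positive stocks to itself. We give a necessary and sufficient condition on utility under which every monotone correspondence with closed graph is optimal for some technology. The condition does not involve the discount factor, and every CRRA utility satisfies it. Under it, the monotonicity result of [8] cannot be improved for such policies. If also $u(0)=-\infty$ and investment is reversible, we identify exactly which failures of upper hemicontinuity can occur.

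The second concerns the remaining utilities, such as CARA. Monotone closed-graph policies that never raise capital are still unrestricted on compact intervals. However, a continuous policy cannot raise capital by more than an explicit amount throughout a long interval, whatever the technology. For CARA utility our bound is exact at every discount factor.

The third concerns policies on the whole half-line, for CRRA utility with coefficient at least one. Every continuous monotone policy whose growth rate stays between zero and a positive bound is optimal for some technology, and we determine the best bound asymptotically as the discount factor tends to one. For logarithmic utility it is asymptotic to $1/e$ times the discount rate, whereas decline at any bounded rate is unrestricted. Thus the symmetry between extinction and growth found in [8] does not extend to the set of possible policies.

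Two ideas are borrowed. We make a monotone choice rule optimal by integrating its first-order condition, as in screening theory (e.g., Rochet [14]). The added difficulty is that the reward schedule must be the value function of the problem it defines. This leads to a functional differential equation, which is a delay equation when capital grows. Our impossibility proofs adapt the argument behind the $1/e$ oscillation criterion for such equations (Ladas [10], Győri and Ladas [7]).

Section 2 sets out the model, and Sections 3–5 state the three groups of results. Proofs are in the appendices.

## 2 The model

We use the framework of [8]. Given $x_0$, the planner solves

$$\max\ \sum_{t=0}^\infty\delta^t u(f(x_t)-x_{t+1})\quad\text{s.t.}\quad r(x_t)\le x_{t+1}\le f(x_t)\ \text{ for all }t. \tag{2.1}$$

Infinite sums are Lebesgue integrals. Preferences satisfy the following throughout.

**Assumption 2.1.** The discount factor $\delta$ lies in $(0,1)$, and $u:\mathbb R_+\to[-\infty,\infty)$ is strictly concave, strictly increasing, and continuous.

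**Definition 2.1.** A *technology* is a pair of functions $f,r:\mathbb R_+\to\mathbb R_+$ such that:

(i) $f$ is strictly increasing and right continuous (equivalently, upper semicontinuous), with $f(0)=0$;

(ii) $r$ is nondecreasing and lower semicontinuous, with $\lim_{y\downarrow x}r(y)<x$ and $r(x)<f(x)$ for $x>0$;

(iii) for each $x>0$, some feasible path from $x$ has utility above $-\infty$, and $\sum_t\delta^tu(f^t(x))<\infty$, where $f^t$ is the $t$-th iterate.

The technology is *reversible* if $r=0$.

These are Assumptions 2.2–2.5 of [8]. Let $v$ be the value function and $K(x)$ the set of optimal next-period stocks at $x$. Let $\Gamma(x)=\delta f(x)-x$ be the gain function. We use the following results.

**Lemma 2.1** ([8, Section 2, Lemmas 3.1 and 3.3, Propositions 4.1 and 4.4]).

(i) *Optimal paths exist. The function $v$ is upper semicontinuous, is finite on $(0,\infty)$, and satisfies the Bellman equation, whose set of maximizers at $x$ is $K(x)$.*

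(ii) *If $x<x'$, $y\in K(x)$, and $y'\in K(x')$, then $y\le y'$.*

(iii) *Let $0<a<b$. If $\Gamma\le\Gamma(a)$ on $[0,a]$ and $\Gamma\le\Gamma(b)$ on $[b,\infty)$, then optimal paths from $[a,b]$ remain in $[a,b]$.*

A technology *rationalizes* a correspondence $H$ if $K(x)=H(x)$ for every $x$ in the domain of $H$. Functions are treated as single-valued correspondences. Positive affine transformations of $u$ do not affect rationalizability.

Define

$$\rho=\frac{1-\delta}{\delta},\qquad \bar u=\sup_c u(c),\qquad \tau=\sup_{c>0}\frac{\bar u-u(c)}{u'_+(c)}\in(0,\infty], \tag{2.2}$$

where $u'_+$ and $u'_-$ denote right and left derivatives. We have $\tau=\infty$ if $u$ is unbounded above or is of the CRRA class. For CARA utility, $\tau$ is the reciprocal of absolute risk aversion.

A function *has slopes in* $[p,p']$ if all its difference quotients lie there. The letter $I$ always denotes an interval $[a,b]$ with $0<a<b<\infty$. By "the fixed point theorem" we mean the following result [6]: a correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point. In our applications compactness follows from the Arzelà–Ascoli theorem.

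## 3 Policies on compact intervals

### 3.1 A converse to monotonicity

Let $H$ be a correspondence from $I$ to $I$ with nonempty compact values. Write $\underline h(x)=\min H(x)$ and $\overline h(x)=\max H(x)$. We call $H$ *monotone* if $\overline h(x)\le\underline h(x')$ whenever $x<x'$. Let $J$ be the set of points of $(a,b]$ at which $\underline h$ is not left continuous.

**Definition 3.1.** A monotone correspondence $H$ is *admissible* if

(H1) $\overline h$ is right continuous on $[a,b)$;

(H2) no point of $J$ is the limit of a strictly increasing sequence in $H(I)$.

A monotone correspondence with closed graph satisfies (H1) and has $J=\emptyset$, so it is admissible. Condition (H2) allows upper hemicontinuity to fail at $x$ only if the stocks just below $x$ are never chosen from $I$.

**Proposition 3.1.** (i) *Suppose $\tau=\infty$. Then every admissible correspondence $H$ on every $I$ is rationalized by a reversible technology. The production function can be taken discontinuous exactly on $J$, and Lipschitz if $J=\emptyset$.*

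(ii) *Suppose $\tau<\infty$. Then some continuous nondecreasing map of some $I$ into itself is rationalized by no technology.*

*Proof.* For (i), see Appendix A. For (ii), apply Proposition 4.1 below to $h(x)=\min\{x+\tau,b\}$ with $b-a$ large. □

The technology in (i) depends on $\delta$, so there is no conflict with the turnpike results of [8], which fix the technology. It may involve consumption that is large relative to $b$. Section 5 shows what changes when behavior at small stocks pins down the level of consumption.

The next result shows that (H1) and (H2) cannot be dropped.

**Proposition 3.2.** *Suppose $u(0)=-\infty$. If a reversible technology satisfies $K(I)\subset I$, then the restriction of $K$ to $I$ is admissible.*

*Proof.* See Appendix A. □

**Corollary 3.1.** *Suppose $u(0)=-\infty$ and $\tau=\infty$, as for CRRA utility with coefficient at least one. A correspondence from $I$ to $I$ is rationalized by a reversible technology if and only if it is admissible.*

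For these utilities, the set of possible policies on $I$ depends on neither $u$ nor $\delta$.

### 3.2 Declining policies

If capital never rises, no condition on utility is needed.

**Proposition 3.3.** *Let $H$ be a monotone correspondence on $I$ with closed graph such that $\overline h(x)\le x$ for all $x$. Then $H$ is rationalized by a reversible technology with a Lipschitz production function.*

*Proof.* See Appendix A. □

For example, let $S\subset(0,\infty)$ be nonempty and compact, and take $h(x)=x-\operatorname{dist}(x,S)/2$ on $I=[\min S,\max S+1]$. The steady states in $I$ are then exactly the points of $S$. Likewise, by linear interpolation, any strictly decreasing sequence with a positive limit is the unique optimal path from its first term under some technology. Hence no rate can be added to the convergence result of [8, Proposition 3.1], whatever the preferences.

## 4 A limit on the speed of accumulation

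To see why growth is different, suppose for the moment that everything is smooth and that the policy is interior, with inverse $k$. The first-order condition and the Bellman equation give

$$\delta v'(y)=u'\Big(u^{-1}\big(v(k(y))-\delta v(y)\big)\Big). \tag{4.1}$$

The production function does not appear. When $k(y)<y$, a steep value function on $[k(y),y]$ means low consumption at $k(y)$. Low consumption is optimal only if the value function is steep at $y$. For long steps this feedback is explosive.

The following result needs no smoothness. Let $\theta\in(0,1)$ be the unique solution of

$$\theta e^{1-\theta}=\delta. \tag{4.2}$$

**Proposition 4.1.** *Suppose $\tau<\infty$, and let $d>\theta\tau$. There is $\ell<\infty$, depending only on $d$, $\tau$, and $\delta$, with the following property. Under any technology, if every $y$ in an interval $[y_0,y_1]$ belongs to $K(x)$ for some $x\in(0,y-d]$, then $y_1-y_0<\ell$.*

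*Proof.* See Appendix B. □

In particular, a continuous optimal policy cannot satisfy $h(x)\ge x+d$ throughout a sufficiently long interval. Indeed, such a policy would take every value in $[h(x_1),h(x_2)]$ for $x_1<x_2$ in the interval. If that range has length at least $\ell$, Proposition 4.1 applies directly. This conclusion requires the range to be long: the proposition does not restrict policies that send a long interval to a short one, or that skip stocks. The bound on continuous policies described in the introduction is to be read with this restriction, that is, with the long interval being an interval of chosen stocks.

Call a continuous nondecreasing map $h$ of an interval into itself a *growth policy* if $h(x)\ge x$ for all $x$. The constant in Proposition 4.1 is exact in the following sense.

**Proposition 4.2.** *Let $u(c)=-e^{-c/\tau}$ and $d>0$. Every growth policy on every $I$ with $h(x)\le x+d$ for all $x$ is rationalized by some technology if and only if $d\le\theta\tau$. In that case the technology can be taken reversible, with $f$ continuous.*

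*Proof.* See Appendix B. □

## 5 Policies on the half-line

We now prescribe the policy at all positive stocks, so that paths may grow without bound or converge to zero. In this section,

$$u(c)=\ln c\quad(\gamma=1)\qquad\text{or}\qquad u(c)=\frac{c^{1-\gamma}}{1-\gamma}\quad(\gamma>1). \tag{5.1}$$

Let $n^*(\delta)$ be the supremum of those $n\ge0$ for which every growth policy on $(0,\infty)$ with $h(x)\le(1+n)x$ for all $x$ is rationalized by some technology. For $\gamma>1$, put

$$E=\gamma^{\gamma/(\gamma-1)},\qquad \lambda=[1+(\gamma-1)(1-\delta)]^{1/((\gamma-1)E)}. \tag{5.2}$$

For $\gamma=1$, put $E=e$ and $\lambda=e^{(1-\delta)/e}$.

**Proposition 5.1.** *Assume (5.1).*

(i) *Every growth policy on $(0,\infty)$ with $h(x)\le\lambda x$ for all $x$ is rationalized by a reversible technology with $f$ continuous.*

(ii) *For every $\delta\in(0,1)$, we have $\lambda-1\le n^*(\delta)\le\rho$.*

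(iii) $\displaystyle\lim_{\delta\uparrow1}n^*(\delta)/\rho=1/E$.

*Proof.* See Appendix C. □

The critical rate is thus asymptotic to $\rho/e$ for logarithmic utility and to $\rho/4$ for $\gamma=2$. We do not determine its exact value at a fixed $\delta$.

The number $n^*(\delta)$ is not a bound on all optimal growth rates, since a productive linear technology generates fast growth. It marks the point at which restrictions other than monotonicity appear. The impossible policies in the proof are stationary at all stocks up to some level and then take off abruptly. The upper bounds hold even when discontinuities and irreversibility are allowed.

With logarithmic utility there is no corresponding threshold for decline.

**Proposition 5.2.** *Let $u(c)=\ln c$ and $\nu\in(0,1)$. Every continuous nondecreasing $h$ on $(0,\infty)$ with $\nu x\le h(x)\le x$ for all $x$ is rationalized by a reversible technology with $f$ continuous.*

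*Proof.* See Appendix C. □

## Appendix A Proofs of Section 3 results

### A.1 Two lemmas

**Lemma A.1.** *Let $H$ be a correspondence from $I$ to $I$ with nonempty values. Let $V:I\to\mathbb R$ be bounded, and let $f:I\to\mathbb R$ be strictly increasing and right continuous, with $f(a)\ge b/\delta$. Suppose that for all $x,y\in I$,*

$$u(f(x)-y)+\delta V(y)\le V(x),\quad\text{with equality iff }y\in H(x). \tag{A.1}$$

*Then $f$ extends, affinely on $[0,a]$ and on $[b,\infty)$, to a reversible technology that rationalizes $H$.*

*Proof.* Set $f(x)=f(a)x/a$ on $[0,a]$ and $f(x)=f(b)+(x-b)/2$ on $[b,\infty)$. Every orbit of $f$ is bounded. From $x>0$, moving to $\min\{x,b\}$ and staying there gives finite utility. Hence $(f,0)$ is a technology.

The gain function is nondecreasing on $[0,a]$ and decreasing on $[b,\infty)$. By Lemma 2.1(iii), optimal paths from $I$ stay in $I$. Summing (A.1) along a path in $I$ shows that its utility is at most $V(x_0)$, with equality if and only if $x_{t+1}\in H(x_t)$ for all $t$. Thus $K=H$ on $I$. □

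The main construction is carried out for a utility function defined on the whole real line.

**Lemma A.2.** *Let $\tilde u:\mathbb R\to\mathbb R$ be strictly concave with slopes in $[1,M]$, and let $\tilde u(m)=0$. Let $H$ be admissible on $I$. There are bounded functions $V,f$ on $I$ such that:*

(i) *(A.1) holds with $\tilde u$ in place of $u$;*

(ii) *$f$ is strictly increasing, right continuous, discontinuous exactly on $J$, and Lipschitz if $J=\emptyset$;*

(iii) *$|f(x)-y-m|\le(2M+1)b/\delta$ for all $x,y\in I$;*

(iv) *if $J=\emptyset$, $\overline h(b)=b$, and $\overline h(x)\le x$ for all $x$, then $f(a)=a+m$ and $f\le m+b/\delta$.*

*Proof.* Let $\chi=\tilde u^{-1}$, which has slopes in $[1/M,1]$. Let $R$ be the closure of $H(I)$. Since $H$ is monotone with compact values,

$$R\cap[\underline h(x),\overline h(x)]=H(x)\quad\text{for all }x\in I. \tag{A.2}$$

*Step 1: a penalty on unchosen stocks.* The set $J$ is at most countable. List its points as $\xi_1,\xi_2,\dots$. By (H2), there is $l_j\in[a,\xi_j)$ with $(l_j,\xi_j)\cap R=\emptyset$. Define

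$$P(y)=\frac14\Big[\operatorname{dist}(y,R)+\sum_j2^{-j}(y-l_j)\mathbf 1_{[l_j,\xi_j)}(y)\Big].$$

The series converges uniformly. Hence $P$ is right continuous and is discontinuous exactly on $J$. Moreover $0\le P\le b$, the zero set of $P$ is $R$, and $P(y')-P(y)\le(y'-y)/2$ for $y<y'$.

Let $\mathcal U\subset C(I)$ be the compact convex set of functions $U$ with $U(a)=0$ and slopes in $[1,M]$. To $U\in\mathcal U$ associate

$$V=(U-P)/\delta.$$

This function is strictly increasing, right continuous, and discontinuous exactly on $J$. It is Lipschitz if $J=\emptyset$, and $|V|\le Mb/\delta$.

*Step 2: a fixed point.* For $y\in I$, let $k(y)=\inf\{x\in I:\overline h(x)\ge y\}$, with $\inf\emptyset=b$. Write $V_-$ for the left limit of $V$, with $V_-(a)=V(a)$. Define

$$w(y)=\begin{cases}V(k(y))&\text{if }y\ge\underline h(k(y)),\\ V_-(k(y))&\text{otherwise,}\end{cases}\qquad c_U(y)=\chi(w(y)-U(y)).$$

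The function $w$ is nondecreasing, so $c_U$ is measurable. For each $y$, $c_U(y)$ is continuous in $U$, because $P$ and $k$ do not depend on $U$.

Let $\mathcal T(U)$ consist of those $\hat U\in\mathcal U$ such that, for all $y<y'$,

$$\int_y^{y'}\tilde u'_+(c_U(s))\,ds\le\hat U(y')-\hat U(y)\le\int_y^{y'}\tilde u'_-(c_U(s))\,ds.$$

The values of $\mathcal T$ are nonempty and convex. Its graph is closed by Fatou's lemma, since $\tilde u'_+$ is lower semicontinuous, $\tilde u'_-$ is upper semicontinuous, and both are bounded. By the fixed point theorem, there is $U\in\mathcal U$ with

$$\tilde u'_+(c_U(y))\le U'(y)\le\tilde u'_-(c_U(y))\quad\text{a.e.} \tag{A.3}$$

Fix this $U$ and the associated $V$ and $w$.

*Step 3: the optimal choices.* Fix $x\in I$. We compare $w(y)$ with $V(x)$.

- Let $y<\underline h(x)$. Then $k(y)\le x$, so $w(y)\le V(x)$. The inequality is strict if $x>a$. This is clear when $k(y)<x$. When $k(y)=x$, we have $\overline h<y$ on $[a,x)$, so $x\in J$ and $w(y)=V_-(x)<V(x)$.
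- Let $\underline h(x)<y\le\overline h(x)$. Then $k(y)=x$ and $w(y)=V(x)$.
- Let $y>\overline h(x)$. If $x<b$, then $k(y)>x$ by (H1), so $w(y)>V(x)$. If $x=b$, then $w(y)=V(x)$.

Put $\hat c(y)=\chi(V(x)-U(y))$. This function is Lipschitz and strictly decreasing, so $\tilde u$ is differentiable at $\hat c(y)$ for all but countably many $y$. Almost everywhere, the derivative of $y+\hat c(y)$ is $1-U'(y)/\tilde u'(\hat c(y))$. By (A.3) and strict concavity, it has the sign of $w(y)-V(x)$.

Hence $y+\hat c(y)$ is minimized over $I$ at every point of $[\underline h(x),\overline h(x)]$, and at no other point of $[\underline h(a),\overline h(b)]$. The latter interval contains $R$. Also $\chi(V(x)-\delta V(y))\ge\hat c(y)$, with equality exactly on $R$. By (A.2), the minimum

$$f(x)=\min_{y\in I}\{y+\chi(V(x)-\delta V(y))\} \tag{A.4}$$

is attained exactly on $H(x)$. This proves (i).

For $x<x'$, (A.4) gives

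$$[V(x')-V(x)]/M\le f(x')-f(x)\le V(x')-V(x),$$

which proves (ii). Part (iii) follows from (A.4) and $|\chi(V(x)-\delta V(y))-m|\le2Mb/\delta$.

*Step 4: declining policies.* Assume the hypotheses of (iv). Then $H(a)=\{a\}$ and $V(a)=0$, so $f(a)=a+m$. Since $V$ is continuous, $w=V\circ k$.

For $y\in I$, the point $y'=\overline h(k(y))$ lies in $R$ and satisfies $y\le y'\le k(y)$, where the first inequality uses (H1) and $\overline h(b)=b$. Therefore

$$\delta w(y)\ge\delta V(y')=U(y')\ge U(y).$$

Put $q=\chi(\rho U)$, a strictly increasing Lipschitz function with $q(a)=m$. The last display gives $c_U\ge q$. By (A.3), almost everywhere,

$$\tilde u'(q)q'=\rho U'\le\rho\,\tilde u'_-(c_U)\le\rho\,\tilde u'(q).$$

Thus $q\le m+\rho b$. Taking $y=x$ in (A.4), and using $(1-\delta)V\le\rho U$, we obtain $f(x)\le x+q(x)\le m+b/\delta$. □

### A.2 Proof of Proposition 3.1(i)

If $L>0$ and $u'_+(c+L)\le u'_+(c)/2$ for all $c>0$, then

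$$\bar u-u(c)\le L\sum_{j\ge0}u'_+(c+jL)\le2Lu'_+(c),$$

so $\tau\le2L$. Let $N=12b/\delta$. Since $\tau=\infty$, there is therefore $m>N$ with $u'_+(m-N)<2u'_+(m+N)$.

Normalize $u$ so that $u(m)=0$ and $u'_+(m+N)=2$. On $[m-N,m+N]$ it has slopes in $[2,4]$. Extend this restriction to a strictly concave $\tilde u$ on $\mathbb R$ with slopes in $[1,5]$, and apply Lemma A.2 with $M=5$. By part (iii), every $f(x)-y$ with $x,y\in I$ lies where $\tilde u=u$, and $f(a)>m-11b/\delta>b/\delta$. Lemma A.1 completes the proof.

### A.3 Proof of Proposition 3.2

By Lemma 2.1, $K$ is monotone with nonempty compact values. Since $r=0$, the function $v$ is nondecreasing. Being upper semicontinuous, it is right continuous. Let $\underline h$ and $\overline h$ refer to $K$.

Let $x_j\downarrow x$ strictly in $I$, and let $y=\lim\overline h(x_j)\ge\overline h(x)$. Right continuity of $f$ and $v$ allows us to pass to the limit in the Bellman equation. Thus $y\in K(x)$, which proves (H1).

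Now let $y_j\uparrow x$ strictly, with $y_j\in K(s_j)$ and $s_j\in I$. The consumption levels $c_j=f(s_j)-y_j$ satisfy $u(c_j)\ge v(a)-\delta v(b)$. Since $u(0)=-\infty$, they are bounded away from zero. For large $j$, the stock $x$ is feasible from $s_j$, so

$$0\le\delta[v(x)-v(y_j)]\le u(c_j)-u(c_j-(x-y_j))\to0.$$

Hence $v$ is left continuous at $x$. Take $x_j\uparrow x$ strictly, and let $y=\lim\underline h(x_j)\le\underline h(x)$. Since $f$ and $v$ are nondecreasing,

$$v(x_j)\le u(f(x)-\underline h(x_j))+\delta v(y).$$

In the limit, $v(x)\le u(f(x)-y)+\delta v(y)$. Thus $y\in K(x)$ and $x\notin J$, which proves (H2).

### A.4 Proof of Proposition 3.3

Extend $H$ to $(b,b+1]$ by the segment joining $(b,\overline h(b))$ to $(b+1,b+1)$. This preserves the hypotheses, so we may assume $\overline h(b)=b$.

Let $m=b/\delta$. After a positive affine transformation, $u(m)=0$ and $u$ agrees on $[m+a-b,2m]$ with a strictly concave $\tilde u:\mathbb R\to\mathbb R$ that has slopes in some $[1,M]$. By Lemma A.2(ii) and (iv), $f(a)>b/\delta$ and $f(x)-y\in[m+a-b,2m]$ for all $x,y\in I$. Now apply Lemma A.1.

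## Appendix B Proofs of Section 4 results

### B.1 Proof of Proposition 4.1

**Lemma B.1.** *Let $d,\omega>0$ and $\mu>1$. Let $z$ be nondecreasing on $[t_0-d,t_1]$, and suppose*

$$z'(t)\ge\max\{\omega,\ \mu[z(t)-z(t-d)]/d\}\quad\text{a.e. on }[t_0,t_1].$$

*Then $z'\ge\omega\mu^j$ a.e. on $[t_0+jd,t_1]$ for each integer $j\ge0$.*

*Proof.* Use induction on $j$ and the inequality $z(t)-z(t-d)\ge\int_{t-d}^tz'$, which holds for every nondecreasing function. □

Normalize $\bar u=0$ and put $\psi=-v$, which is positive and finite on $(0,\infty)$. For each $y\in[y_0,y_1]$, choose $x(y)\in(0,y-d]$ with $y\in K(x(y))$, and let $c(y)=f(x(y))-y$. Every $y'\in[x(y),y)$ is feasible from $x(y)$, so

$$\delta[v(y)-v(y')]\ge u(c(y)+y-y')-u(c(y))>0. \tag{B.1}$$

It follows that $\psi$ is decreasing on $[y_0,y_1]$. Wherever it is differentiable, (B.1), (2.2), and the Bellman equation give

$$-\delta\psi'(y)\ge u'_+(c(y))\ge-\frac{u(c(y))}{\tau}=\frac{\psi(x(y))-\delta\psi(y)}{\tau}.$$

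If $c(y)=0$, then $u(0)$ is finite and the middle inequality follows by letting $c\downarrow0$ in (2.2).

For $y\ge y_0+d$, Lemma 2.1(ii) gives $x(y-d)\le x(y)\le y-d$. Applying (B.1) at $y-d$, we get $\psi(x(y))\ge\psi(y-d)$. Therefore

$$-\psi'(y)\ge\frac{\psi(y-d)/\delta-\psi(y)}{\tau}\ge\frac\rho\tau\psi(y-d)\quad\text{a.e. on }[y_0+d,y_1]. \tag{B.2}$$

Put $z=-\ln\psi$ and $D=z(y)-z(y-d)\ge0$. The first inequality in (B.2) reads $z'\ge(e^D/\delta-1)/\tau$. By (4.2),

$$e^D/\delta=e^{D+\theta-1}/\theta\ge1+D/\theta.$$

Thus Lemma B.1 applies with $t_0=y_0+d$, $\omega=\rho/\tau$, and $\mu=d/(\theta\tau)>1$. If $y_1-y_0\ge(j+2)d$, then

$$z(y_1-d/2)-z(y_1-d)\ge\frac{\rho d}{2\tau}\mu^j. \tag{B.3}$$

On the other hand, integrating (B.2) over $[y_1-d/2,y_1]$ and using $\psi(y_1)>0$ gives

$$\psi(y_1-d/2)\ge\frac{\rho d}{2\tau}\psi(y_1-d).$$

The left side of (B.3) is therefore at most $\ln(2\tau/(\rho d))$. Choose $j$ so that the right side of (B.3) exceeds this number, and set $\ell=(j+2)d$.

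### B.2 Proof of Proposition 4.2

The next lemma turns a solution of (4.1) into a production function. We apply it to the utilities (5.1) on $(0,\infty)$, and to CARA utility extended by its formula to $\mathbb R$. In each case $u$ is smooth, with range $(-\infty,\bar u)$. Set $u^{-1}(s)=\infty$ for $s\ge\bar u$.

**Lemma B.2.** *Let $h$ be a continuous nondecreasing map of $X$ onto itself, where $X=I$ or $X=(0,\infty)$, and let $k(y)=\min h^{-1}(y)$. Let $V:X\to\mathbb R$ be strictly increasing and locally Lipschitz, and put*

$$C(x,y)=u^{-1}(V(x)-\delta V(y)).$$

*Suppose that $C(x,h(x))<\infty$ for all $x$ and that $\delta V'(y)=u'(C(k(y),y))$ a.e. Then $f(x)=h(x)+C(x,h(x))$ is continuous and strictly increasing, and $f(x)\le x+C(x,x)$. Moreover, (A.1) holds with $H=h$ for all $x,y\in X$ such that $f(x)-y$ is in the domain of $u$.*

*Proof.* Fix $x$. The set where $C(x,\cdot)$ is finite is an interval containing $h(x)$. On it, $y+C(x,y)$ is locally Lipschitz, with derivative

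$$1-\frac{u'(C(k(y),y))}{u'(C(x,y))}\quad\text{a.e.}$$

This is negative for $y<h(x)$, where $k(y)<x$, and positive for $y>h(x)$, where $k(y)>x$. Hence $h(x)$ is the unique minimizer of $y+C(x,y)$ on $X$. This gives (A.1) and $f(x)\le x+C(x,x)$.

Continuity of $f$ is clear. If $x<x'$, then $f(x)\le h(x')+C(x,h(x'))<f(x')$. □

If $d>\theta\tau$, Proposition 4.1 shows that no technology rationalizes $\min\{x+d,b\}$ when $b-a\ge\ell+d$.

Let $d\le\theta\tau$, and let $h$ be a growth policy on $I$ with $h(x)\le x+d$. Extending $h$ by the segment from $(a/2,a/2)$ to $(a,h(a))$, we may assume that it maps $I$ onto $I$. Then $0\le y-k(y)\le\theta\tau$.

Consider the functions $z$ on $I$ with $z(a)=0$ and slopes in $[\rho/\tau,(1-\theta)/(\theta\tau)]$. This interval is nonempty because $\theta<\delta$. For such $z$, we have $0\le z(y)-z(k(y))\le1-\theta$. By (4.2), the continuous operator

$$(\mathcal Tz)(y)=\frac1\tau\int_a^y\Big(\frac{e^{z(s)-z(k(s))}}{\delta}-1\Big)ds$$

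maps this compact convex set into itself. Let $z$ be a fixed point, and put $V=-e^{-z-\alpha}$ for a constant $\alpha$.

We have $V(x)-\delta V(h(x))\le(1-\delta)V(x)<0$, so $C(x,h(x))$ is finite. Since $u'=-u/\tau$,

$$\delta V'(y)=\frac{\delta V(y)-V(k(y))}{\tau}=u'(C(k(y),y))\quad\text{a.e.}$$

Thus Lemma B.2 applies. Raising $\alpha$ by one raises $f$ by $\tau$, so we may arrange that $f(a)\ge b/\delta$. Lemma A.1 completes the proof.

## Appendix C Proofs of Section 5 results

Throughout this appendix, (5.1) holds and $\beta=1/(1-\delta)$. Define

$$G(s)=\begin{cases}s^\beta,\quad s>0,&\text{if }\gamma=1,\\ [1+\beta(s^{\gamma-1}-1)]^{\gamma/(\gamma-1)},\quad s\ge1,&\text{if }\gamma>1.\end{cases}$$

This function is increasing, with $G(1)=1$ and $G(\lambda^E)=E$.

### C.1 A verification lemma

**Lemma C.1.** *Let $h$ be as in Proposition 5.1(i) or, if $\gamma=1$, as in Proposition 5.2. Let $k(y)=\min h^{-1}(y)$. Suppose that $q:\mathbb R_+\to\mathbb R_+$ has $q(0)=0$, has slopes in $[p,p']$ with $0<p\le p'<\infty$, and satisfies*

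$$q'(y)=\rho\,G\big(q(y)/q(k(y))\big)\quad\text{a.e.} \tag{C.1}$$

*Then $h$ is rationalized by a reversible technology with $f$ continuous.*

*Proof.* Put $V=\beta u(q)$, so that $C(x,x)=q(x)$ in the notation of Lemma B.2. If $\gamma=1$, then $C$ is finite everywhere. If $\gamma>1$, then $h(x)\ge x$, so $C(x,h(x))\le q(x)$. Direct substitution gives

$$u'(C(k(y),y))=u'(q(y))\,G\big(q(y)/q(k(y))\big).$$

Since $\delta\beta\rho=1$, this equals $\delta V'(y)$ a.e. by (C.1). Lemma B.2 yields a continuous, strictly increasing $f$ with $h(x)<f(x)\le Ax$, where $A=1+p'$. Set $f(0)=0$ and $r=0$. The linear bound implies $\sum_t\delta^tu(f^t(x))<\infty$.

Along the path $x_t=h^t(x_0)$, we have $|V(x_t)|=O(t)$ if $\gamma=1$, and $V(x_t)$ is bounded if $\gamma>1$. By (A.1), this path has utility $V(x_0)$. In particular, $(f,0)$ is a technology.

Consider any feasible path with finite utility, with consumption $c_t$. Then $c_t>0$, $x_t>0$, and $\delta^tu(c_t)\to0$. Since $c_t\le Ax_t$, we have $V(x_t)\ge\beta u(pc_t/A)$, and the right side is an affine function of $u(c_t)$. Hence $\liminf\delta^tV(x_t)\ge0$. Summing (A.1) shows that the utility of the path is at most $V(x_0)$, and strictly less unless the path follows $h$. □

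### C.2 Proof of Proposition 5.1(i)

Consider the functions $q$ on $\mathbb R_+$ with $q(0)=0$ and slopes in $[\rho,E\rho]$. They form a compact convex set under locally uniform convergence. Each satisfies $q'(y)/q(y)\le E/y$ a.e. Since $y/\lambda\le k(y)\le y$,

$$1\le q(y)/q(k(y))\le\lambda^E.$$

Hence the operator

$$(\mathcal Tq)(y)=\rho\int_0^yG\big(q(s)/q(k(s))\big)\,ds$$

maps the set into itself. It is continuous by dominated convergence. A fixed point satisfies the hypotheses of Lemma C.1.

### C.3 Proof of Proposition 5.1(ii) and (iii)

Part (i) gives $n^*(\delta)\ge\lambda-1$, and $(\lambda-1)/\rho\to1/E$ as $\delta\uparrow1$. It remains to prove the upper bounds.

Let $F(D)=e^D$ if $\gamma=1$. If $\gamma>1$, let $F(D)=[1+(\gamma-1)D]^{\gamma/(\gamma-1)}$ wherever the bracket is positive. The function $F$ is increasing and convex, with $F(0)=1$ and $F(1)=F'(1)=E$. For $D\ge0$ and small $\epsilon\ge0$,

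$$F(D)\ge\max\{1,ED\},\qquad F(D-\epsilon)\ge F(-\epsilon)F(D),\qquad\int_0^\infty\frac{ds}{F(s)}<\infty. \tag{C.2}$$

**Lemma C.2.** *Let $h$ be a strictly increasing growth policy on $(0,\infty)$ with $h(x)=x$ on $(0,1]$, and let $k=h^{-1}$. Suppose that some technology rationalizes $h$. Then $v(1)=\beta u(\rho)$. For $t\ge0$, define*

$$\zeta(t)=\frac{v(1+\rho t)-v(1)}{\rho u'(\rho)},\qquad\kappa(t)=\frac{k(1+\rho t)-1}{\rho}\in[0,t].$$

*Then $\zeta$ is increasing and locally Lipschitz, and*

$$\delta\zeta'(t)=F\big(\delta\zeta(t)-\zeta(\kappa(t))\big)\quad\text{a.e.}, \tag{C.3}$$

$$\delta\zeta(t)\le Et\quad\text{for }0\le t\le1/E. \tag{C.4}$$

*Proof.* Let $c(y)=f(k(y))-y$, so that

$$u(c(y))=v(k(y))-\delta v(y). \tag{C.5}$$

By Definition 2.1(ii), every positive stock lies in an open interval $O$ on which $r<\inf O$. Since $k(y)\le y$, any $y'<y$ with $y,y'\in O$ is feasible from $k(y)$ and gives more current consumption than $y$. Hence $v(y')<v(y)$. Thus $v$ is strictly increasing, and so locally bounded, on $(0,\infty)$.

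By (C.5) and $u(0)=-\infty$, the function $c$ is locally bounded away from zero. For $y'$ slightly above $y$, optimality gives

$$\delta[v(y')-v(y)]\le u(c(y))-u(c(y)-(y'-y)).$$

Hence $v$ is locally Lipschitz. Since $y$ is an interior choice at $k(y)$,

$$\delta v'(y)=u'(c(y))\quad\text{a.e.} \tag{C.6}$$

On $(0,1]$, (C.5) reads $u(c)=(1-\delta)v$. There $c$ is locally Lipschitz, and $c'=\rho$ a.e. by (C.6). Also $c(y)=f(y)-y\to0$ as $y\downarrow0$. Therefore $c(1)=\rho$ and $v(1)=\beta u(\rho)$.

For $y=1+\rho t$, (C.5) becomes

$$u(c(y))=u(\rho)-\rho u'(\rho)\,[\delta\zeta(t)-\zeta(\kappa(t))].$$

By (5.1), $u'(c(y))/u'(\rho)$ equals the right side of (C.3), so (C.3) follows from (C.6). Since $\zeta\ge0$, we have $\delta\zeta'\le F(\delta\zeta)\le E$ as long as $\delta\zeta\le1$. This gives (C.4). □

*The upper bound in (ii).* In the setting of Lemma C.2, staying at any $x>0$ forever is feasible. Hence

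$$h(x)\le f(x)\le x+u^{-1}((1-\delta)v(x)).$$

By (C.4), the right side tends to $1+\rho$ as $x\downarrow1$, uniformly over all such policies and all technologies that rationalize them.

Let $n>\rho$. Take $h(x)=x$ on $(0,1]$ and $h(x)=(1+n)x$ on $[1+\epsilon,\infty)$, with $h$ affine in between. For small $\epsilon$, the bound fails at $x=1+\epsilon$. Thus $n^*(\delta)\le\rho$.

*The upper bound in (iii).* Fix $\sigma>1/E$, and let

$$h(x)=x+\min\{\max\{x-1,0\},\ \sigma\rho\}. \tag{C.7}$$

This is a strictly increasing growth policy with $h(x)\le(1+\sigma\rho)x$. It suffices to show that no technology rationalizes it when $\delta$ is close to one.

Suppose that one does, with $\delta\ge1/2$. Lemma C.2 applies with $\kappa(t)=\max\{t/2,t-\sigma\}$. Put $\eta=1/(4E)$, and use (C.2) to choose $B>0$ with $\int_B^\infty ds/F(s)<\eta$. We claim that

$$\delta\zeta(t)\le\zeta(t-\eta)+B\quad\text{for }t\ge1/E. \tag{C.8}$$

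For $s\in[t,t+\eta]$, we have $s-\kappa(s)\ge2\eta$, so $\kappa(s)\le t-\eta$. By (C.3), the function $Y(s)=\delta\zeta(s)-\zeta(t-\eta)$ satisfies $Y'\ge F(Y)$ a.e. on this interval whenever $Y(t)>B$. In that case

$$\eta\le\int_{Y(t)}^{Y(t+\eta)}\frac{ds}{F(s)}<\eta,$$

a contradiction. This proves (C.8).

Fix $\mu\in(1,\sigma E)$ and a positive integer $j$ with $\eta\mu^j/2>B+1$. Set $T=(j+2)\sigma+\eta$. None of these constants depends on $\delta$ or on the technology. By (C.4), $\zeta\le2$ on $[0,1/E]$. By (C.8), $\zeta(t)\le2\zeta(t-\eta)+2B$ thereafter. Hence $\zeta\le Z$ on $[0,T]$, for a constant $Z$ that is also independent of $\delta$ and of the technology.

Put $\epsilon=(1-\delta)Z$. For $\delta$ close to one,

$$\epsilon\le1,\qquad F(-\epsilon)\ge\max\{1/2,\ \mu/(\sigma E)\}.$$

For a.e. $t\in[2\sigma,T]$, with $D=\zeta(t)-\zeta(t-\sigma)$, (C.2) and (C.3) then give

$$\zeta'(t)\ge F(D-\epsilon)\ge F(-\epsilon)\max\{1,ED\}\ge\max\{1/2,\ \mu D/\sigma\}.$$

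By Lemma B.1, $\zeta'\ge\mu^j/2$ a.e. on $[T-\eta,T]$. Hence $\zeta(T)-\zeta(T-\eta)>B+1$. But (C.8) bounds this difference by $B+\epsilon\le B+1$, a contradiction.

Thus $n^*(\delta)\le\sigma\rho$ for $\delta$ close to one. Letting $\sigma\downarrow1/E$ completes the proof.

### C.4 Proof of Proposition 5.2

Here $y\le k(y)\le y/\nu$. Put $s_0=\nu(\nu/4)^{\beta+1}$ and $p=\rho s_0^\beta<\rho$. Consider the functions $q$ on $\mathbb R_+$ with $q(0)=0$ and slopes in $[p,\rho]$. The continuous operator

$$(\mathcal Tq)(y)=\int_0^y\max\Big\{p,\ \rho\Big(\frac{q(s)}{q(k(s))}\Big)^\beta\Big\}ds$$

maps this compact convex set into itself. Let $q$ be a fixed point. We show that the truncation at $p$ has no effect.

Let $\iota=\inf_{y>0}q(y)/y\ge p$, and choose $x>0$ with $q(x)\le2\iota x$. For $s\in[\nu x/2,\nu x]$, we have $k(s)\le x$, and hence $q(s)/q(k(s))\ge\nu/4$. Integrating over this interval gives

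$$2\iota x\ge q(x)\ge\frac{\nu x}{2}\,\rho\,(\nu/4)^\beta.$$

Thus $\iota\ge\rho(\nu/4)^{\beta+1}$. For every $y>0$, it follows that

$$\frac{q(y)}{q(k(y))}\ge\frac{\iota y}{\rho y/\nu}\ge s_0.$$

By the choice of $p$, the function $q$ satisfies (C.1). Lemma C.1 completes the proof.

## References

[1] R. Amir, L.J. Mirman, W.R. Perkins, One-sector nonclassical optimal growth: Optimality conditions and comparative dynamics, Int. Econ. Rev. 32 (1991), 625–644.

[2] M. Boldrin, L. Montrucchio, On the indeterminacy of capital accumulation paths, J. Econ. Theory 40 (1986), 26–39.

[3] F.-R. Chang, The inverse optimal problem: A dynamic programming approach, Econometrica 56 (1988), 147–172.

[4] H. Dawid, M. Kopel, G. Feichtinger, Complex solutions of nonconcave dynamic optimization models, Econ. Theory 9 (1997), 427–439.

[5] W.D. Dechert, K. Nishimura, A complete characterization of optimal growth paths in an aggregated model with a non-concave production function, J. Econ. Theory 31 (1983), 332–354.

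[6] I.L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, Proc. Amer. Math. Soc. 3 (1952), 170–174.

[7] I. Győri, G. Ladas, Oscillation Theory of Delay Differential Equations with Applications, Clarendon Press, Oxford, 1991.

[8] T. Kamihigashi, S. Roy, A nonsmooth, nonconvex model of optimal growth, J. Econ. Theory 132 (2007), 435–460. Results are numbered as in the version of July 22, 2005.

[9] M. Kurz, On the inverse optimal problem, in: H.W. Kuhn, G.P. Szegö (Eds.), Mathematical Systems Theory and Economics I, Springer, Berlin, 1969.

[10] G. Ladas, Sharp conditions for oscillations caused by delays, Applicable Anal. 9 (1979), 93–98.

[11] T. Mitra, D. Ray, Dynamic optimization on a non-convex feasible set: Some general results for non-smooth technologies, J. Econ. 44 (1984), 151–175.

[12] T. Mitra, G. Sorger, Rationalizing policy functions by dynamic optimization, Econometrica 67 (1999), 375–392.

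[13] D. Ray, The Phelps–Koopmans theorem and potential optimality, Int. J. Econ. Theory 6 (2010), 11–28.

[14] J.-C. Rochet, A necessary and sufficient condition for rationalizability in a quasi-linear context, J. Math. Econ. 16 (1987), 191–200.
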